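# Fixed effects as generated regressors when the outcome ends the panel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects are often related to an outcome that terminates the panel, such as the dropping of a product or the closure of a fund. Such an outcome can respond to every observed shock. We determine what can be learned when the shocks are sequentially exogenous and the exit rule is not modelled. With bounded data, a closed-form correction lowers the plug-in bias from order $T^{-1/2}$ to order $T^{-3/2}$. It yields standard inference for nonlinear moments when $N=o(T^3)$. For moments that vary smoothly with the exit date, the estimator is asymptotically equivalent to one that observes the fixed effects. The growth condition cannot be weakened, because the identified set can have width of order $T^{-3/2}$. The same width applies to the slope of a dynamic panel, for which centered $\sqrt{NT}$ inference is possible exactly when $N=o(T^2)$. Each additional known moment of the shocks raises the exponent 3 by one. With known Gaussian shocks, the threshold is $\log N\sim(\log T)^2/\log\log T$.

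## 1 Introduction

We study a parameter $\mu_0$ that solves
$$\mathbb E[m(W_i,\alpha_i,\mu_0)]=0, \tag{1}$$
where $W_i$ is observed and $\alpha_i$ is the fixed effect in the linear panel model
$$Y_{it}=X_{it}'\beta_0+\alpha_i+u_{it}. \tag{2}$$

Huang (2026) asks how to conduct inference on $\mu_0$ when $m$ is nonlinear, the shocks $u_{it}$ are only sequentially exogenous, and $W_i$ may depend on them. One motivating case is a firm that drops a product after a bad demand shock. Huang proposes an orthogonal moment for a balanced panel with $N$ units and $T$ periods. It requires $N=o(T^2)$ and an accurate estimate of a regression on each unit's entire history.

A balanced panel leaves out a central feature of this example: once the product is dropped, its sales are no longer observed. The same holds for teachers who quit, firms that exit (Jovanovic, 1982) and funds that close (Linnainmaa, 2013). In each case the outcome is a function of the date $\tau_i\le T$ at which the record ends.

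**Example 1.** Let $\phi(\tau_i/T)$ be the length of the spell, or an indicator of survival to a given date. The regression of $\phi(\tau_i/T)$ on $\alpha_i$, with weight $\omega(\tau_i/T)$, solves
$$\mathbb E\left[\omega(\tau_i/T)\begin{pmatrix}1\\ \alpha_i\end{pmatrix}\big(\phi(\tau_i/T)-\mu_{01}-\mu_{02}\alpha_i\big)\right]=0 .$$
The choice $\omega(x)=x$ weights units by their number of observations. If all spells last at least $cT$ periods, $\omega(x)=\min(x/c,1)$ gives the unweighted regression.

This looks like the least favorable form of endogeneity. Any observed shock may have caused the outcome, no observation follows it, and the sample size behind $\hat\alpha_i$ is itself endogenous. We show that accurate inference is nevertheless possible, because the units that stay reveal the composition of those that leave.

Our main result is that $T^{-3/2}$ is the exact order of the unavoidable bias. We construct a moment function with this bias that needs no exit model, no auxiliary regression and no tuning parameter. We then construct exit rules that generate identical data and values of $\mu_0$ that differ by this order. We prove the same pair of results for $\beta_0$.

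Table 1 places the result among its neighbors, which we also establish. An outcome that ends the panel is more informative than one realized a period before a fixed end, even though no observation follows it.

| Timing of the outcome | Shocks | Unavoidable bias | Range of centered $\sqrt N$ inference |
|---|---|---|---|
| After a balanced panel ends | Sequentially exogenous | $T^{-1/2}$ | $N=o(T)$ |
| One period before a balanced panel ends | Sequentially exogenous | $T^{-1}$ | $N=o(T^2)$ |
| Ends the panel | Sequentially exogenous | $T^{-3/2}$ | $N=o(T^3)$ |
| Ends the panel | $p$ known conditional moments | $T^{-(p+2)/2}$ | $N=o(T^{p+2})$ |
| Ends the panel | Known Gaussian law | Below every power of $1/T$ | Up to $\log N\sim\frac{(\log T)^2}{\log\log T}$ |

*Table 1. Worst-case results for smooth nonlinear moments. The last row is for analytic moments. The third and fourth rows are for bounded data.*

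**Literature**

Chen, Gu and Kwon (2025) study regression on noisy unit effects when the number of observations per unit does not respond to the shocks. Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026) construct higher-order orthogonal moments. The latter estimate the terms of a Taylor polynomial by products of distinct observations, an idea also found in Robins et al. (2008). We borrow this device. Their theory splits an i.i.d. record in a nonrandom way, whereas here the second factor of a product is observed only if the unit survives the first. Beyhum et al. (2026) obtain exponentially small bias in parametric panels of a common length. Our lower bounds show that arbitrary-order correction fails under endogenous exit if only sequential exogeneity is assumed. They also show that panels of logarithmic length do not suffice even when the law of the shocks is known.

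Attrition is usually handled with a selection model (Hausman and Wise, 1979) or a refreshment sample (Hirano et al., 2001). Linnainmaa (2013) corrects fund alphas with a structural learning model. Tsiatis and Davidian (2001) let a hazard depend on latent effects but not on the measurement errors. Czarnowske and Stammann (2026) correct two-way fixed effects estimators under predetermined nonresponse, with $N$ proportional to $T$. They assume mixing, and they cover attrition whose date is set by the effects and initial conditions. We are not aware of earlier sharp rates for exit that depends freely on both the effect and the shocks.

Predictable corrections are standard with adaptively collected data (Deshpande et al., 2018). Differences are used as instruments by Arellano and Bover (1995). Hermite estimators and moment-matching lower bounds follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

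Section 2 introduces the model and Section 3 the estimator. Section 4 gives the asymptotic theory, and Section 5 shows that it is sharp. Section 6 considers stronger assumptions on the shocks. Proofs are in the appendices.

## 2 Individual fixed effects in a stopped panel

Units are i.i.d., and we drop the index $i$ where possible. Their distribution and the function $m$ may depend on $(N,T)$. We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ and $\bar Z_t=t^{-1}\sum_{s\le t}Z_s$.

**Assumption 1.** There is a filtration $(\mathcal F_t)_{t=0}^T$ with the following properties.

(i) $\alpha$ is $\mathcal F_0$-measurable, $(X_t,W_t)$ is $\mathcal F_{t-1}$-measurable, and $u_t$ is $\mathcal F_t$-measurable.

(ii) $\tau\in\{1,\dots,T\}$ is a stopping time. The researcher observes $\tau$ and $(Y_t,X_t,W_t)_{t\le\tau}$.

(iii) On $\{\tau\ge t\}$, equation (2) holds and $\mathbb E[u_t\mid\mathcal F_{t-1}]=0$.

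(iv) $\mathbb E[m(W_\tau,\alpha,\mu_0)]=0$.

The filtration is the unit's information. After $Y_t$ is recorded, the unit may leave for any reason involving $\alpha$, $u_1,\dots,u_t$ or private signals. The variable $W_t$ is the value that the outcome takes if the unit leaves at the end of period $t$. It may contain $t$, baseline characteristics and anything recorded before $Y_t$. We set $u_t=0$ and $X_t=0$ for $t>\tau$ and for $t\le0$.

Write
$$M_t(a,\mu)=m(W_t,a,\mu),\qquad M_0=0,\qquad \Delta M_t=M_t-M_{t-1}.$$
A superscript $(j)$ denotes the $j$th derivative in $a$. We often suppress $\mu$.

**Example 2.** Let $\Lambda$ be the logistic function and let $Z_t$ be bounded and predetermined. A logit for the hazard of exit, with spells censored at $T$, has score $M_\tau(\alpha,\mu)$, where
$$M_t(a,\mu)=1\{t<T\}\begin{pmatrix}Z_t\\ a\end{pmatrix}-\sum_{s\le t,\ s<T}\Lambda(Z_s'\mu_1+\mu_2a-\log T)\begin{pmatrix}Z_s\\ a\end{pmatrix}.$$
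The offset $\log T$ normalizes the intercept for spells of length proportional to $T$. The logit may be misspecified.

**Example 3.** Let $\tau=T$, and let an outcome $W$ be determined by the end of period $T-2$. Taking $M_t=1\{t\ge T-1\}\,m(W,\cdot)$ puts this balanced panel within our framework.

Familiar procedures fail under Assumption 1. For the plug-in estimator, take standard normal shocks and an even $T$. Let $\tau=T/2$ if $\bar u_{T/2}<0$, and $\tau=T$ otherwise. The error of the estimated effect then has mean
$$\mathbb E\bar u_\tau=-\frac1{2\sqrt{\pi T}},$$
which exceeds the usual order $1/T$. An adjustment based on the final residual need not have mean zero, since $\mathbb Eu_\tau$ can be of order one. Even the first stage is affected: the first-differenced moment $T^{-1}\sum_{t<\tau}X_t(u_{t+1}-u_t)$ has mean $T^{-1}\mathbb E[X_\tau u_\tau]$.

## 3 Inference procedure

### 3.1 Constructing the corrected moment conditions

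For a given $\beta$, define the residual, its running mean and the forecast error:
$$R_t=Y_t-X_t'\beta,\qquad a_1=0,\quad a_t=\bar R_{t-1}\ \ (t\ge2),\qquad r_t=R_t-a_t .$$

The event $\{\tau=t\}$ may depend on $u_t$, but $\{\tau\ge t\}$ is predetermined. At $\beta_0$ we therefore have
$$\mathbb E[\alpha1\{\tau=t\}]=\mathbb E[R_t1\{\tau\ge t\}]-\mathbb E[R_{t+1}1\{\tau\ge t+1\}].$$
More generally, $M_\tau(\alpha)$ is the sum of the predetermined increments $\Delta M_t(\alpha)$, and the linear part of each increment can be estimated without bias from $R_t$.

The quadratic part needs both $R_t$ and $R_{t+1}$. These are available for every increment except the last. That increment has curvature of order $1/T$, and its missing factor $\alpha-a_\tau$ is of order $T^{-1/2}$. This is the source of the rate $T^{-3/2}$.

Early running means are inaccurate, so we re-expand the accumulated moment in every period. Let
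$$Q_t(x)=\sum_{j=0}^2\frac{M_t^{(j)}(a_t)}{j!}(x-a_t)^j,\qquad Q_0=0,$$
and define $b_{0t},b_{1t},b_{2t}$ by
$$Q_t(x)-Q_{t-1}(x)=b_{0t}+b_{1t}(x-a_t)+b_{2t}(x-a_t)^2 . \tag{3}$$
The corrected moment function is
$$m^*(\beta,\mu)=\sum_{t=1}^{\tau}(b_{0t}+b_{1t}r_t)+\sum_{t=1}^{\tau-1}b_{2t}\,r_t\,(R_{t+1}-a_t). \tag{4}$$

### 3.2 Implementation

**Algorithm 1.**

1. Set $\Delta X_{i1}=0$ and $\Delta X_{it}=X_{it}-X_{i,t-1}$ for $t\ge2$. Run the within regression with these differences as instruments:
$$\hat\beta=\Big(\sum_i\sum_{t\le\tau_i}\Delta X_{it}(X_{it}-\bar X_{i\tau_i})'\Big)^{-1}\sum_i\sum_{t\le\tau_i}\Delta X_{it}(Y_{it}-\bar Y_{i\tau_i}).$$

2. Form $\hat m(\mu)=N^{-1}\sum_im_i^*(\hat\beta,\mu)$.

3. For a weighting matrix $\hat\Upsilon$, let $\hat\mu$ minimize $\hat m(\mu)'\hat\Upsilon\hat m(\mu)$ over the parameter space $\Theta$.

4. With $\hat G=\partial\hat m(\hat\mu)/\partial\mu'$ and $\hat\Omega=N^{-1}\sum_im_i^*(\hat\beta,\hat\mu)m_i^*(\hat\beta,\hat\mu)'$, set
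$$\hat V=(\hat G'\hat\Upsilon\hat G)^{-1}\hat G'\hat\Upsilon\hat\Omega\hat\Upsilon\hat G(\hat G'\hat\Upsilon\hat G)^{-1}.$$

**Remark 1.** Computing (4) takes one pass through each record, and no cross-fitting is needed. If $m$ is affine in $\alpha$, then $m^*(\beta_0,\mu)$ is exactly unbiased for every $T$.

## 4 Asymptotic Theory

Throughout, $K$ is a fixed constant. Limits hold along every sequence of distributions that satisfies the assumptions with the same $K$, so the results are uniform over exit rules.

**Assumption 2.**

(i) $\|\alpha\|_{16}$, $\|u_t\|_{16}$ and $\|X_t\|_{16}$ are at most $K$ for all $t$.

(ii) $\mathbb P(\tau\le t)\le Kt/T$ for all $t$.

(iii) If there are regressors, the eigenvalues of $T^{-1}\mathbb E\sum_{t\le\tau}\Delta X_t\Delta X_t'$ are at least $1/K$.

Condition (ii) says that $T$ is the typical order of a spell. It restricts only the observable distribution of $\tau$ and permits exits from the first period on. Condition (iii) requires the regressors to vary from one period to the next. There is no stationarity or mixing condition.

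Exit may be triggered by an unusually large shock. We measure this by
$$\ell_T=\big\|\,1+|u_\tau|+|u_{\tau-1}|+|X_\tau|\,\big\|_{16}^2 .$$
This factor is bounded if shocks and regressors are bounded. It is also bounded if the hazard at each $t<T$, given $\alpha$ and the data through $t$, is at most $K/T$. For any exit rule, bounding by the maximum over $t$ gives $\ell_T=O(\log T)$ with sub-Gaussian data and $\ell_T=O(T^{1/8})$ under condition (i) alone.

**Theorem 1.** Under Assumptions 1 and 2, as $N,T\to\infty$,
$$\hat\beta-\beta_0=J^{-1}\frac1{NT}\sum_i\sum_{t\le\tau_i}\Delta X_{it}u_{it}+o_p\big((NT)^{-1/2}\big)+O_p\big(\ell_TT^{-3/2}\big),$$
where $J=T^{-1}\mathbb E\sum_{t\le\tau}\Delta X_t(X_t-\bar X_\tau)'$ has a bounded inverse. The leading term is $O_p((NT)^{-1/2})$.

Let $\Sigma=T^{-1}\mathbb E\sum_{t\le\tau}u_t^2\Delta X_t\Delta X_t'$. If $N\ell_T^2/T^2\to0$ and the eigenvalues of $\Sigma$ are bounded away from zero, then
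$$(J^{-1}\Sigma J^{-1\prime})^{-1/2}\sqrt{NT}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I).$$

We turn to $\mu_0$. Let
$$A=|\alpha|+\max_t|\bar u_t|+T^{-1/2}\max_t|X_t|.$$
The interval $[-A,A]$ contains $\alpha$ and every $a_t$ whenever $|\beta-\beta_0|\le T^{-1/2}$. Lemma A.1 implies that $\|A\|_{16}$ is bounded.

**Assumption 3.** The derivatives $\partial_a^j\partial_\mu^km$ exist and are continuous for $j\le4$ and $k\le2$. There are constants $w_t\ge0$ with $\sum_tw_t\le1$, and a random variable $F$ with $\|F\|_{16}\le K$, such that for $t\le\tau$, $|a|\le A$ and $\mu\in\Theta$:

(i) $|\Delta M_t^{(j)}(a,\mu)|\le Fw_t$ for $j=1,2,3$.

(ii) $|M_t^{(j)}(a,\mu)|\le Ft/T$ for $j=3,4$.

(iii) $|\Delta M_\tau^{(2)}(a,\mu)|\le F/T$.

(iv) $\|\sup_\mu|M_\tau(\alpha,\mu)|\|_4\le K$.

The same bounds hold for the first and second derivatives of $M_t$ in $\mu$.

Condition (i) asks for bounded variation over time and allows jumps at fixed dates. Condition (ii) limits the weight of very short spells. Condition (iii) says that the curvature in $\alpha$ does not jump in the unit's final period.

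Example 1 satisfies the assumption with $F=C(1+A)$ when $\Theta$ is compact, $\phi$ has bounded variation, and $\omega$ is Lipschitz with $\omega(0)=0$. Example 2 satisfies it for bounded or sub-Gaussian data, with $F=Ce^{CA}$ and $3w_t=1\{t=1\}+1\{t=T\}+1/T$. Here sub-Gaussian shocks are meant conditionally on $\mathcal F_{t-1}$. Neither verification uses the exit rule.

**Proposition 1.** Under Assumptions 1–3,
$$m^*(\beta_0,\mu)=M_\tau(\alpha,\mu)+U(\mu)+\rho(\mu),$$
where, for a constant $C$ that depends only on $K$ and the dimensions:

(a) $\mathbb EU(\mu)=0$, $\ \mathbb E|U(\mu)|^2\le C(\sum_tw_t^2+1/T)$, and $\|\sup_\mu|U(\mu)|\|_4\le C$.

(b) $\mathbb E\sup_\mu|\rho(\mu)|\le C\ell_TT^{-3/2}$.

(c) There is a random variable $D$ with $\mathbb ED\le C$ such that $\sup_\mu|m^*(\beta,\mu)-m^*(\beta_0,\mu)|\le D|\beta-\beta_0|$ whenever $|\beta-\beta_0|\le T^{-1/2}$.

The same conclusions hold for the first two derivatives in $\mu$.

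Put $m^\circ(\mu)=M_\tau(\alpha,\mu)+U(\mu)$, $\Omega=\operatorname{Var}m^\circ(\mu_0)$ and $G=\mathbb E[\partial M_\tau(\alpha,\mu_0)/\partial\mu']$. The remaining conditions are the usual ones for GMM, stated uniformly.

**Assumption 4.** $\Theta$ is a fixed compact convex set, and $\mu_0$ is at distance at least $1/K$ from its boundary. For all $\mu\in\Theta$, $|\mathbb EM_\tau(\alpha,\mu)|\ge|\mu-\mu_0|/K$. The eigenvalues of $\Omega$ are at least $1/K$. Finally, $\hat\Upsilon-\Upsilon=o_p(1)$ for a nonrandom symmetric $\Upsilon$ with eigenvalues in $[1/K,K]$.

**Theorem 2.** Let Assumptions 1–4 hold and let $N,T\to\infty$.

(i) $\hat\mu-\mu_0=O_p(N^{-1/2}+\ell_TT^{-3/2})$.

(ii) If $N\ell_T^2/T^3\to0$, then
$$\hat V^{-1/2}\sqrt N(\hat\mu-\mu_0)\xrightarrow{d}\mathcal N(0,I),$$
and $\hat V-V=o_p(1)$ for $V=(G'\Upsilon G)^{-1}G'\Upsilon\Omega\Upsilon G(G'\Upsilon G)^{-1}$.

(iii) If in addition $\max_tw_t\to0$, then $\sqrt N(\hat\mu-\tilde\mu)=o_p(1)$. Here $\tilde\mu$ is the infeasible GMM estimator that uses the true $\alpha_i$ and the same weighting matrix.

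Part (iii) applies, for instance, to Example 1 with Lipschitz $\phi$. In that case neither the estimation of the effects nor the endogeneity of exit has any first-order cost.

## 5 Limits of identification

Higher-order corrections cannot improve these rates. We show this in the following *binary design*:
$$\alpha\sim\text{Uniform}[-\tfrac12,\tfrac12],\qquad Y_t\in\{-1,1\},\qquad \mathbb E[Y_t\mid\alpha,Y^{t-1}]=\alpha+\beta_0Y_{t-1},$$
where $Y_0=0$ and $Y^t=(Y_1,\dots,Y_t)$. All variables are bounded, so $\ell_T$ is bounded.

An *exit rule* is a sequence of functions $S_t(\alpha,Y^{t-1})$ such that $1=S_1\ge S_2\ge\dots\ge S_{T+1}=0$ along every path. The value $S_t$ is the conditional probability that $\tau\ge t$.

**Theorem 3.** Consider the binary design with $\beta_0=0$ known. Fix $\kappa>0$ and $0<x_1<x_2<1$. Let the $M_t$ be nonrandom, scalar and twice continuously differentiable, and let $S$ be an exit rule. Suppose that for $x_1T\le t\le x_2T$ and $|a|\le1/2$,
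$$\Delta M_t^{(2)}(a)\ge\kappa/T\qquad\text{and}\qquad S_t-S_{t+1}\ge\kappa/T .$$
Then there is $c>0$ such that, for all large $T$, another exit rule generates exactly the same distribution of the data and changes $\mathbb EM_\tau(\alpha)$ by at least $cT^{-3/2}$.

The original rule need not be exotic. In Example 2, take $Z_t=1$ and a correctly specified logit with $\mu_{02}\ne0$. Up to sign, the first coordinate of the score satisfies the hypothesis. The expected score is Lipschitz in $\mu$, so under the second rule any root lies at distance at least $c'T^{-3/2}$ from $\mu_0$.

**Theorem 4.** There is $c>0$ with the following property. For all large $T$ and each $|\beta_0|\le cT^{-3/2}$, the binary design has an exit rule under which Assumptions 1(i)–(iii) and 2 hold, and the resulting distribution of the data is the same for all these values of $\beta_0$.

**Corollary 1.** The growth conditions in Theorems 1 and 2 are necessary for uniform validity with bounded data.

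(i) If $N/T^3\not\to0$, no estimator of $\mu_0=\mathbb E[(\tau/T)\alpha^2]$ makes $\sqrt N(\hat\mu-\mu_0)$ asymptotically centered normal, with bounded variance, along every sequence satisfying Assumptions 1–4. If $N/T^3\to\infty$, no estimator is uniformly $\sqrt N$-consistent.

(ii) The same statements hold for $\sqrt{NT}(\hat\beta-\beta_0)$ under the assumptions of Theorem 1, with $N/T^2$ in place of $N/T^3$.

The next result shows that the timing conditions cannot be dropped.

**Proposition 2.** Let $\tau=T$.

(i) Suppose that $W$ may be realized after period $T$. Even with i.i.d. standard normal shocks, there are two distributions with the same observables whose slopes in the regression of $W$ on $\alpha$ differ by $(T+1)^{-1/2}$.

(ii) Suppose that $W$ is binary and is realized at the end of period $T-1$. There are two distributions with the same observables whose values of $\mathbb E[W\alpha^2]$ differ by at least $c/T$.

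For known $\beta_0$ and bounded derivatives, Taylor's theorem shows that these orders are attained by $m(W,\bar R_T)$ and by $m(W,a_T)+m^{(1)}(W,a_T)r_T$, respectively.

Part (i) implies that any $\sqrt N$ theory with $T=o(N)$ must restrict the dependence between $W$ and the shocks. Huang (2026) does so through high-level conditions on the adjustment function and its estimator. We do so through timing alone. Part (ii) shows that Assumption 3(iii) is needed.

## 6 Stronger assumptions on the shocks

Knowledge of the law of the shocks allows one observation to estimate higher powers of $\alpha$. To isolate this gain, we drop the regressors and consider a scalar $\theta=\mathbb EM_\tau(\alpha)$ under Assumption 1(i)–(iii). We assume that $M_t=0$ for $t\le T/K$. The infeasible benchmark is $\tilde\theta=N^{-1}\sum_iM_{i\tau_i}(\alpha_i)$.

**Theorem 5.** Fix $p\ge1$. Suppose that $|u_t|\le K$ and that, on $\{\tau\ge t\}$, the first $p$ moments of $u_t$ given $\mathcal F_{t-1}$ equal those of $\mathcal N(0,1)$.

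(i) If $|\Delta M_t^{(j)}|\le K/T$ for $1\le j\le p+2$, there is an estimator with
$$\hat\theta-\tilde\theta=O_p\big((NT)^{-1/2}+T^{-(p+2)/2}\big).$$

(ii) Let $M_t(a)=(t/T-1/2)_+f(a)$, where $f\in C^{p+1}$ and $f^{(p+1)}(0)\ne0$. If $K$ is large enough, then for all large $T$ two such distributions have the same observables and values of $\theta$ that differ by at least $cT^{-(p+2)/2}$.

A known conditional variance thus moves the boundary from $N=o(T^3)$ to $N=o(T^4)$. When the entire law is known, the limit comes from variance rather than identification. Let $L_T=\log T/\log\log T$.

**Theorem 6.** Suppose that $u_t\mid\mathcal F_{t-1}\sim\mathcal N(0,1)$ on $\{\tau\ge t\}$. Fix $\eta\in(0,1)$ and let $N,T\to\infty$.

(i) Suppose that each $\Delta M_t$ extends holomorphically to $|\operatorname{Im}z|<1/K$ with modulus at most $K/T$. If $N\le T^{(1-\eta)L_T}$, there is an estimator with $\sqrt N(\hat\theta-\tilde\theta)=o_p(1)$ under every sequence of exit rules.

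(ii) Let $M_t(a)=(t/T-1/2)_+\Lambda(a)$, which satisfies the hypothesis of (i). If $N\ge T^{(1+\eta)L_T}$, no estimator is $\sqrt N$-consistent uniformly over exit rules. This holds even if $\alpha$ is known to be standard normal.

The required panel length is therefore
$$T=\exp\Big\{(1+o(1))\sqrt{\tfrac12\log N\,\log\log N}\Big\}.$$
It is smaller than every power of $N$ and larger than every power of $\log N$.

## 7 Conclusion

When the outcome ends the panel, sequential exogeneity determines its relation to the fixed effect up to an error of order $T^{-3/2}$, and in general no further. A closed-form moment attains this accuracy and can be used with ordinary GMM standard errors. The same limit governs the panel slope.

The analysis requires that the observation preceding exit be recorded. It does not cover unrestricted time effects, and the rank condition excludes slowly moving regressors such as a tenure trend. We have not examined finite-sample performance.

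## Appendix A. Proof of results in Section 4

The positive constants $c$ and $C$ do not depend on $N$ or $T$ and may change from line to line. For martingale differences $d_t$ and $q\ge2$, the inequalities of Doob and Burkholder (1973), together with Minkowski's inequality, give
$$\Big\|\max_{s\le n}\Big|\sum_{t\le s}d_t\Big|\Big\|_q\le C_q\Big(\sum_{t\le n}\|d_t\|_q^2\Big)^{1/2}. \tag{A.1}$$
Put $e_1=\alpha$ and $e_t=-\bar u_{t-1}$ for $t\ge2$. At $\beta_0$ we have $e_t=\alpha-a_t$ for $t\le\tau$.

**Lemma A.1.** Under Assumptions 1 and 2,
$$\big\|\max_t|e_t|\big\|_{16}\le C,\qquad \big\|\,|e_\tau|+|e_{\tau+1}|+\tau|e_\tau|^3\big\|_{4/3}\le CT^{-1/2}.$$

*Proof.* Let $E_k=\max\{|e_t|:2^k\le t\le2^{k+1}\}$ for $k\ge0$. By (A.1), $\|E_k\|_{16}\le C2^{-k/2}$. Summing over $k$ proves the first bound.

On $\{2^k\le\tau<2^{k+1}\}$, the variable in the second bound is at most $Z_k=2E_k+2^{k+1}E_k^3$, and $\|Z_k\|_{16/3}\le C2^{-k/2}$. By Hölder's inequality and Assumption 2(ii), its moment of order $4/3$ is at most
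$$\sum_{2^k\le T}\|Z_k\|_{16/3}^{4/3}\,\mathbb P(\tau<2^{k+1})^{3/4}\le CT^{-3/4}\sum_{2^k\le T}2^{k/12}\le CT^{-2/3}.\qquad\square$$

**Proof of Theorem 1.** Let $J_i=T^{-1}\sum_{t\le\tau_i}\Delta X_{it}(X_{it}-\bar X_{i\tau_i})'$ and $\hat J=N^{-1}\sum_iJ_i$. Since $\sum_{t\le\tau}\Delta X_t=X_\tau-X_1$,
$$\hat J(\hat\beta-\beta_0)=\frac1{NT}\sum_i\sum_{t\le\tau_i}\Delta X_{it}u_{it}+\frac1{NT}\sum_i(X_{i\tau_i}-X_{i1})e_{i,\tau_i+1}.$$
By Hölder's inequality and Lemma A.1, the last term has expected norm at most $C\ell_TT^{-3/2}$. The variable $T^{-1/2}\sum_{t\le\tau}\Delta X_tu_t$ has mean zero and variance $\Sigma$. Its fourth moment is bounded by (A.1).

For a unit vector $x$, summation by parts gives
$$\sum_{t\le\tau}(x'\Delta X_t)(x'X_t)=\tfrac12\sum_{t\le\tau}(x'\Delta X_t)^2+\tfrac12(x'X_\tau)^2-\tfrac12(x'X_1)^2 .$$
The boundary terms, and the term $(X_\tau-X_1)\bar X_\tau'$ in $TJ_i$, are bounded by $C\max_t|X_t|^2$. This has $L^2$ norm at most $CT^{1/8}$. Hence $x'Jx\ge1/(3K)$ for large $T$, and $J^{-1}$ is bounded. Also $\|J_i\|_2\le C$, so $\hat J-J=O_p(N^{-1/2})$. The expansion follows, and Lyapunov's theorem gives the limit law. $\square$

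**Proof of Proposition 1.**

*Step 1: an exact decomposition.* Take $\beta=\beta_0$. Then $r_t=e_t+u_t$ and $R_{t+1}-a_t=e_t+u_{t+1}$. Summing (3) at $x=\alpha$ gives
$$Q_\tau(\alpha)=\sum_{t\le\tau}(b_{0t}+b_{1t}e_t+b_{2t}e_t^2).$$
Subtracting this from (4),
$$m^*-Q_\tau(\alpha)=\sum_{t\le\tau}b_{1t}u_t+\sum_{t\le\tau}b_{2t}e_t(r_t-e_t)+\sum_{t<\tau}b_{2t}r_tu_{t+1}-b_{2\tau}r_\tau e_\tau .$$
With $r_0=0$ and $b_{2,0}=0$, the decomposition therefore holds for
$$U=\sum_{t\le\tau}(b_{1t}+b_{2t}e_t+b_{2,t-1}r_{t-1})u_t,\qquad \rho=Q_\tau(\alpha)-M_\tau(\alpha)-b_{2\tau}r_\tau e_\tau . \tag{A.2}$$

*Step 2: bounds on the coefficients.* Let $|\beta-\beta_0|\le T^{-1/2}$. For $2\le t\le\tau$, put $h_t=a_t-a_{t-1}=r_{t-1}/(t-1)$. Taylor's theorem gives, for $j=0,1,2$,
$$j!\,b_{jt}=\Delta M_t^{(j)}(a_t)+h_t^{3-j}\int_0^1\frac{(1-s)^{2-j}}{(2-j)!}M_{t-1}^{(3)}(a_{t-1}+sh_t)\,ds . \tag{A.3}$$
For $t=1$ the second term is absent. By Assumption 3(ii), it is at most $F|r_{t-1}|^{3-j}/T$.

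Put $v_t=w_t+1/T$ and
$$\xi_t=1+|\alpha|+\sum_{s=t-1}^{t+1}(|u_s|+|X_s|)+\sum_{s=t-2}^{t-1}(|\bar u_s|+|\bar X_s|),$$
where averages with a nonpositive index are zero. Then $\|\xi_t\|_{16}\le C$. The variable $\xi_t$ bounds $e_t$, $r_{t-1}$, $r_t$ and $R_{t+1}-a_t$. It also bounds the gradients in $\beta$ of the last three, and those of $a_{t-1}$ and $a_t$. Using (A.3), its derivative in $\beta$, and Assumption 3(i)–(ii), we obtain
$$|b_{jt}|\le Fv_t\xi_t^{3-j}\quad(j=1,2),\qquad |\partial_\beta b_{jt}|\le CFv_t\xi_t^{4-j}\quad(j=0,1,2). \tag{A.4}$$
These bounds are uniform in $\mu$.

*Step 3: part (a).* The coefficient of $u_t$ in (A.2), multiplied by $1\{\tau\ge t\}$, is $\mathcal F_{t-1}$-measurable. So $U$ is a sum of martingale differences. By (A.4) and Hölder's inequality, the supremum over $\mu$ of its $t$th term has $L^4$ norm at most $C(v_t+v_{t-1})$, where $v_0=0$. Orthogonality gives the variance bound. The triangle inequality and $\sum_tv_t\le2$ give the $L^4$ bound.

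*Step 4: part (b).* Assumption 3(iii) and (A.3) give $|b_{2\tau}|\le F(1+|r_{\tau-1}|)/T$. Bounding the Taylor remainder by Assumption 3(ii),
$$\sup_\mu|\rho|\le\frac FT\Big(\tau|e_\tau|^3+(1+|r_{\tau-1}|)\,|r_\tau|\,|e_\tau|\Big).$$
Since $|r_t|\le|u_t|+\max_s|e_s|$, we have $\|F(1+|r_{\tau-1}|)r_\tau\|_4\le C\ell_T$. Now apply Hölder's inequality with exponents $4$ and $4/3$, and Lemma A.1.

*Step 5: part (c).* Each term of (4) is $b_{jt}$ times $j$ factors which, together with their gradients, are bounded by $\xi_t$. By (A.4), we may take $D=CF\sum_tv_t\xi_t^4$, whose mean is bounded.

Finally, the construction is linear in $m$ and commutes with differentiation in $\mu$. The same argument therefore applies to the derivatives. $\square$

**Proof of Theorem 2.** Let $\delta=(NT)^{-1/2}+\ell_TT^{-3/2}$. Theorem 1 gives $\hat\beta-\beta_0=O_p(\delta)=o_p(T^{-1/2})$. By Proposition 1(b)–(c), for $k=0,1$,
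$$\frac1N\sum_i\sup_\mu\big|\partial_\mu^k\{m_i^*(\hat\beta,\mu)-m_i^\circ(\mu)\}\big|=O_p(\delta). \tag{A.5}$$

The function $m^\circ$ and its first two derivatives have envelopes that are bounded in $L^4$. Chebyshev's inequality on a finite grid, with the resulting Lipschitz bounds, shows that the sample averages of $m^\circ$ and $\partial_\mu m^\circ$ are uniformly within $o_p(1)$ of their means. By Proposition 1(a), these means are $\mathbb EM_\tau(\alpha,\mu)$ and its derivative.

Assumption 4 now gives $\hat\mu-\mu_0=o_p(1)$. It also implies that the singular values of $G$ are at least $1/K$. The Jacobian of $\hat m$ equals $G+o_p(1)$ uniformly on the segment between $\hat\mu$ and $\mu_0$. The first-order condition and the mean value theorem yield
$$\hat\mu-\mu_0=-\big\{(G'\Upsilon G)^{-1}G'\Upsilon+o_p(1)\big\}\Big\{\frac1N\sum_im_i^\circ(\mu_0)+O_p(\delta)\Big\}. \tag{A.6}$$
This proves (i).

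Under the condition in (ii), $\sqrt N\delta\to0$, and Lyapunov's theorem applies to (A.6). Moreover,
$$\frac1N\sum_i|m_i^*(\hat\beta,\hat\mu)-m_i^\circ(\hat\mu)|^2\le\Big(N^{-1/2}\sum_i|m_i^*(\hat\beta,\hat\mu)-m_i^\circ(\hat\mu)|\Big)^2=o_p(1)$$
by (A.5). With the Lipschitz bound on $m^\circ$ and the Cauchy–Schwarz inequality, this gives $\hat\Omega-\Omega=o_p(1)$. Hence $\hat V-V=o_p(1)$, which proves (ii).

The estimator $\tilde\mu$ satisfies (A.6) with $M_\tau(\alpha,\mu_0)$ in place of $m^\circ(\mu_0)$. If $\max_tw_t\to0$, Proposition 1(a) gives $N^{-1/2}\sum_iU_i(\mu_0)=o_p(1)$. This proves (iii). $\square$

## Appendix B. Proof of results in Section 5

**Lemma B.1.** Fix a law for $(\alpha,Y^T)$ with sequentially exogenous shocks, and let $S$ be an exit rule. There is a stopping time $\tau$ that satisfies Assumption 1(i)–(iii) and has $\mathbb P(\tau\ge t\mid\alpha,Y^T)=S_t$. The law of the data is determined by the functions
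$$\pi_t(y^t)=\mathbb E[S_t\mid Y^t=y^t]\,f_t(y^t),$$
where $f_t$ is the density of $Y^t$. For nonrandom $M_t$, we have $\mathbb EM_\tau(\alpha)=\sum_t\mathbb E[S_t\Delta M_t(\alpha)]$.

*Proof.* Let $\nu$ be uniform on $(0,1)$ and independent of $(\alpha,Y^T)$. Take $\tau=\max\{t:\nu\le S_t\}$ and $\mathcal F_t=\sigma(\alpha,\nu,Y^t)$. The density of the data at $(\tau,Y^\tau)=(t,y^t)$ is
$$\pi_t(y^t)-\int\pi_{t+1}(y^t,y)\,dy, \tag{B.1}$$
where $\pi_{T+1}=0$ and the integral is a sum in the discrete case. The last claim follows from $M_\tau=\sum_t1\{\tau\ge t\}\Delta M_t$. $\square$

Let $P_j$ be the Legendre polynomial of degree $j$. On $[-1,1]$ it is bounded by one and is orthogonal to all polynomials of lower degree. Rodrigues' formula gives
$$\int_{-1}^1P_j(z)f(\gamma+hz)\,dz=\frac{h^j}{2^jj!}\int_{-1}^1(1-z^2)^jf^{(j)}(\gamma+hz)\,dz. \tag{B.2}$$

The next lemma constructs a change in the composition of survivors that one more observation cannot detect. It moves slowly enough to be sustained by small changes in exit probabilities.

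**Lemma B.2.** Let $k(y\mid a)$ be probabilities on a finite set that are polynomials in $a$ of degree at most $p$ and are positive on a compact interval $I$. Let $\alpha$ be uniform on $I$, and let the $Y_t$ be i.i.d. with law $k(\cdot\mid\alpha)$ given $\alpha$. There are functions $\zeta_t(\alpha,Y^{t-1})$, $t\le T$, such that:

(a) $|\zeta_t|\le C$ and $|\zeta_{t+1}-\zeta_t|\le CT^{-1/2}$ along every path.

(b) $\mathbb E[\zeta_t\mid Y^t]=0$.

(c) $\mathbb E[\zeta_tf(\alpha)]\ge cT^{-(p+1)/2}\min_If^{(p+1)}$ for every $f\in C^{p+1}$ with $f^{(p+1)}\ge0$ on $I$.

*Proof.* Divide $I$ into $\lceil\sqrt T\rceil$ equal cells, with half-width $h$ of order $T^{-1/2}$. For $a$ in the cell with center $\gamma$, put
$$\lambda_t(a)=\sum_{s\le t}\log\frac{k(Y_s\mid\gamma)}{k(Y_s\mid a)},$$
and let $\lambda_t^*(\gamma)$ be the supremum of $|\lambda_t|$ over that cell. The first two derivatives of $\log k$ in $a$ are bounded. Hence $\lambda_t$ and $\lambda_t^*$ change by at most $Ch$ per period, and
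$$\lambda_t^*(\gamma)\le h\Big|\sum_{s\le t}\partial_a\log k(Y_s\mid\gamma)\Big|+CTh^2 .$$
Write $\mathbb E_\gamma$ for expectation given $\alpha=\gamma$. Under this law the summands are independent and centered, so $\mathbb E_\gamma\lambda_t^*(\gamma)\le C_0$ for a constant $C_0$. Define
$$\chi_t(\gamma)=(C_0+1-\lambda_t^*(\gamma))_+,\qquad \zeta_t(a)=\chi_{t-1}(\gamma)\,e^{\lambda_{t-1}(a)}P_{p+1}\Big(\frac{a-\gamma}h\Big).$$
Then $\mathbb E_\gamma\chi_t(\gamma)\ge1$.

Since $|\lambda|\le\lambda^*$, the product $\chi e^\lambda$ equals $(C_0+1-\lambda^*)_+e^{\min(\lambda,C_0+1)}$. This is a bounded Lipschitz function of $(\lambda,\lambda^*)$ on $\{\lambda^*\ge0\}$, which proves (a).

On each cell, $\zeta_t$ times the density of $(\alpha,Y^t)$ equals
$$\frac{\chi_{t-1}(\gamma)}{|I|}\Big(\prod_{s<t}k(y_s\mid\gamma)\Big)\,k(y_t\mid a)\,P_{p+1}\Big(\frac{a-\gamma}h\Big).$$
Its integral over the cell is zero, because $k(y_t\mid a)$ has degree at most $p$. This proves (b).

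Multiplying the same expression by $f(a)$, integrating, and summing over $y^t$ gives
$$\mathbb E[\zeta_tf(\alpha)]=\frac h{|I|}\sum_\gamma\mathbb E_\gamma[\chi_{t-1}(\gamma)]\int_{-1}^1P_{p+1}(z)f(\gamma+hz)\,dz .$$
There are $|I|/(2h)$ cells, so (B.2) proves (c). $\square$

**Proof of Theorem 3.** For later use we work in the setting of Lemma B.2, with the hypothesis $\Delta M_t^{(p+1)}\ge\kappa/T$ on $I$. The theorem is the case $p=1$, $k(y\mid a)=(1+ay)/2$.

Fix a nonzero Lipschitz function $B\ge0$ with compact support in $(x_1,x_2)$, and set
$$S_t'=S_t+\epsilon T^{-1/2}B(t/T)\,\zeta_t .$$
By Lemma B.2(a), the perturbation changes by at most $C\epsilon/T$ from $t$ to $t+1$. For large $T$, it changes only at dates where $S_t-S_{t+1}\ge\kappa/T$. Thus $S'$ is an exit rule for a small fixed $\epsilon>0$.

By Lemma B.2(b), the two rules have the same functions $\pi_t$, so they generate the same data. By Lemma B.1 and Lemma B.2(c), $\mathbb EM_\tau(\alpha)$ increases by
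$$\epsilon T^{-1/2}\sum_tB(t/T)\,\mathbb E[\zeta_t\Delta M_t(\alpha)]\ge cT^{-(p+2)/2}.\qquad\square$$

**Proof of Theorem 4.** Put $X_t=Y_{t-1}$ and
$$\mathcal L_t^\beta(a)=\prod_{s\le t}\frac{1+(a+\beta X_s)Y_s}2 .$$
Let $I_t$ indicate that $|\sum_{s\le n}Y_s|\le n/2+\sqrt T$ for all $n<t$. Conditional expectations below refer to the design with $\beta_0=0$ and no exit.

*Step 1: the posterior is not too concentrated.* Suppose $I_t=1$ and let $l=\log\mathcal L_{t-1}^0$. On $[-1/2,1/2]$,
$$l'(a)=\frac{\sum_{s<t}(Y_s-a)}{1-a^2},\qquad |l''(a)|\le4T .$$
At a maximizer $a^*$ of $l$, whether interior or not, $|l'(a^*)|\le\frac43\sqrt T$. Hence $l\ge l(a^*)-4$ on an interval of length $T^{-1/2}$. The density of $\alpha$ given $Y^{t-1}$ is therefore at most $e^4\sqrt T$.

Let $n_t$ be the median of this distribution and put $d_t=\mathbb E[|\alpha-n_t|\mid Y^{t-1}]$. The density bound gives $d_t\ge cT^{-1/2}$. So $g_t(a)=\operatorname{sign}(a-n_t)/d_t$ satisfies
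$$|g_t|\le C\sqrt T,\qquad \mathbb E[g_t(\alpha)\mid Y^{t-1}]=0,\qquad \mathbb E[\alpha g_t(\alpha)\mid Y^{t-1}]=1. \tag{B.3}$$

*Step 2: the exit rules.* Define
$$S_t^\beta=e^{-(t-1)/T}\,I_t\,\frac{\mathcal L_{t-1}^0(a)}{\mathcal L_{t-1}^\beta(a)}\,\big(1-\beta X_tg_t(a)\big).$$
Since $X_1=0$, we have $S_1^\beta=1$. Let $|\beta|\le cT^{-3/2}$ with $c$ small. Then $S_t^\beta$ is positive when $I_t=1$ and zero otherwise. When $I_{t+1}=1$,
$$\log(S_{t+1}^\beta/S_t^\beta)\le-1/T+C|\beta|+C|\beta|\sqrt T\le0 .$$
So $S^\beta$ is an exit rule.

*Step 3: the data do not depend on $\beta$.* In the design with slope $\beta$ and rule $S^\beta$,
$$\pi_t(y^t)=e^{-(t-1)/T}I_t\int_{-1/2}^{1/2}\mathcal L_{t-1}^0(a)\big(1-\beta X_tg_t(a)\big)\frac{1+(a+\beta X_t)y_t}2\,da .$$
By (B.3), the terms involving $\beta$ cancel. Lemma B.1 shows that the law of the data is the same for all $\beta$.

*Step 4: Assumption 2.* Part (i) holds by boundedness. Parts (ii) and (iii) concern observables, so we check them at $\beta=0$. The event $I_{t+1}=0$ requires $\max_{n\le t}|\sum_{s\le n}(Y_s-\alpha)|>\sqrt T$. By Kolmogorov's inequality this has probability at most $t/T$. Hence $\mathbb P(\tau\le t)\le2t/T$ and $\mathbb E\tau\ge T/8$. The conditional variance of $Y_t$ is at least $3/4$, so
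$$\mathbb E\sum_{t\le\tau}(\Delta X_t)^2\ge\mathbb E\sum_{t\le\tau}(Y_t-Y_{t-1})^2-4\ge\tfrac34\mathbb E\tau-4 .\qquad\square$$

**Proof of Corollary 1.** Take $M_t(a,\mu)=(t/T)a^2-\mu$, $\Theta=[-1,1]$ and $S_t=e^{-(t-1)/T}$ in Theorem 3. Both resulting sequences satisfy Assumptions 1–4 with $w_t=1/T$. In particular, Proposition 1(a) gives $\Omega=\operatorname{Var}((\tau/T)\alpha^2)+o(1)$. This is bounded away from zero under both rules, since $|S_t'-S_t|\le CT^{-1/2}$.

Any estimator has the same distribution under the two rules. The two laws of $\sqrt N(\hat\mu-\mu_0)$ are therefore translates of each other by at least $c\sqrt{N/T^3}$. If this does not tend to zero, they cannot both be asymptotically centered normal with bounded variance. If it diverges, they cannot both be tight. Part (ii) follows in the same way from Theorem 4, where the translation is $c\sqrt N/T$. $\square$

**Proof of Proposition 2.** (i) Let $\alpha,u_1,\dots,u_T$ be independent standard normal, with no regressors. Put
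$$W=\sqrt{T+1}\,\big(\alpha-\mathbb E[\alpha\mid Y^T]\big).$$
Then $W$ is standard normal and independent of $Y^T$, and its slope on $\alpha$ is $(T+1)^{-1/2}$. A standard normal $W$ that is independent of everything gives the same observables and slope zero.

(ii) Use the binary design with $\beta_0=0$, and draw $W$ with $\mathbb P(W=1\mid\alpha,Y^T)=1/2+\epsilon\zeta_T$. This probability does not involve $Y_T$, so $u_T$ has mean zero given $W$, $\alpha$ and the past. By Lemma B.2(b), the law of $(W,Y^T)$ does not depend on $\epsilon$. By Lemma B.2(c), moving $\epsilon$ from zero to a small positive constant raises $\mathbb E[W\alpha^2]$ by at least $c/T$. $\square$

## Appendix C. Proof of results in Section 6

Let $H_j$ be the monic Hermite polynomials. They are orthogonal under $\mathcal N(0,1)$ with $\mathbb EH_j^2=j!$, and
$$H_j(e+u)=\sum_{l\le j}\binom jl e^{j-l}H_l(u). \tag{C.1}$$
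Thus $\mathbb EH_j(e+u)=e^j$ whenever the first $j$ moments of $u$ are standard normal. Put $c_{jt}=\Delta M_t^{(j)}(a_t)/j!$, which vanishes for $t\le T/K$.

**Proof of Theorem 5.** (i) Let $\hat\theta$ be the average across units of
$$\psi=\sum_{t\le\tau}\sum_{j=0}^pc_{jt}H_j(r_t)+\sum_{t<\tau}c_{p+1,t}\,r_t\,H_p(R_{t+1}-a_t).$$
Then
$$\begin{aligned}\psi-\sum_{t\le\tau}\sum_{j=0}^{p+1}c_{jt}e_t^j={}&\sum_{t\le\tau}\sum_{j=1}^pc_{jt}\{H_j(r_t)-e_t^j\}+\sum_{t\le\tau}c_{p+1,t}e_t^pu_t\\&+\sum_{t<\tau}c_{p+1,t}r_t\{H_p(e_t+u_{t+1})-e_t^p\}-c_{p+1,\tau}r_\tau e_\tau^p .\end{aligned}$$
Each of the three sums is a martingale with increments bounded by $C/T$. Together they contribute $O_p((NT)^{-1/2})$ to the average.

By (A.1), $\mathbb E\max_{t>T/K}|e_t|^j\le CT^{-j/2}$ for fixed $j$. The last term therefore has mean absolute value at most $CT^{-1-p/2}$. The double sum on the left differs from $M_\tau(\alpha)$ by at most $C\max_{t>T/K}|e_t|^{p+2}$, whose mean has the same order.

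(ii) Let $y_0,\dots,y_p$ be the nodes of Gauss quadrature for $Z\sim\mathcal N(0,1)$, and let $l_0,\dots,l_p$ be their Lagrange basis polynomials. Put $k(y_j\mid a)=\mathbb El_j(a+Z)$. These are polynomials in $a$ of degree at most $p$. At $a=0$ they are the quadrature weights, so they are positive on a small interval $I$ around zero.

For every polynomial $g$ of degree at most $p$, interpolation gives $\sum_jk(y_j\mid a)g(y_j)=\mathbb Eg(a+Z)$. So $k(\cdot\mid a)$ is a probability law under which $Y-a$ has the required moments. Shrink $I$, and change the sign of $f$ if necessary, so that $f^{(p+1)}\ge c$ on $I$. The proof of Theorem 3 now applies with $S_t=e^{-(t-1)/T}$ and $(x_1,x_2)=(0.6,0.9)$. $\square$

**Proof of Theorem 6(i).** Let $d=\lfloor(1-\eta/2)L_T\rfloor$, and let $\hat\theta$ be the average across units of
$$\sum_{t\le\tau}\sum_{j\le d}c_{jt}H_j(r_t).$$
For this proof, continue the shocks after exit with independent standard normal draws. Then $\|e_t\|_q\le C\sqrt{q/T}$ for $t>T/K$ and all $q\ge1$. Cauchy's estimates give $|\Delta M_t^{(j)}|/j!\le K^{j+1}/T$ on the real line.

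The error for one unit is the sum of the martingale differences
$$1\{\tau\ge t\}\sum_{j\le d}c_{jt}\{H_j(r_t)-e_t^j\}$$
and a Taylor remainder. By (C.1), $\|H_j(e_t+u_t)\|_2\le\sqrt{j!}\,\|1+|e_t|\|_{2j}^j\le2^j\sqrt{j!}$ for $1\le j\le d$ and large $T$. The martingale therefore has variance at most $(Cd)^d/T$. Eventually $Cd\le\log T$, so this is at most $T^{-\eta/2}$.

The remainder has mean absolute value at most $(Cd/T)^{(d+1)/2}$. Its square times $N$ is at most $T^{2-\eta L_T/2}$, which tends to zero. Both contributions to $\hat\theta-\tilde\theta$ are thus $o_p(N^{-1/2})$. $\square$

**Proof of Theorem 6(ii).** Note first that $|\Lambda(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$, because $\operatorname{Re}(1+e^{-z})\ge1$ there. So the hypothesis of part (i) holds.

Let $\alpha\sim\mathcal N(0,1)$. Choose an odd integer $j=(1+\eta/2)L_T+O(1)$. Then $j!=T^{1+\eta/2+o(1)}$, and $C^j=T^{o(1)}$ for every fixed $C$. Put
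$$\epsilon=N^{-1/2}T^{j/2+\eta/8},\qquad \delta=\frac{\pi^{-j-1}}{2(j+1)}=T^{-o(1)} .$$
The lower bound on $N$ gives $\epsilon=o(1/T)$. Expectations below refer to the complete Gaussian panel.

*Step 1: the exit rules.* Let $\hat a_t=t^{-1}\sum_{s<t}Y_s$ be the posterior mean of $\alpha$. The variables
$$Z_t=\sqrt t\,(\alpha-\hat a_t),\qquad \varepsilon_t=\frac{Y_t-\hat a_t}{\sqrt{1+1/t}}$$
are jointly normal with mean zero, variance one and correlation $(t+1)^{-1/2}$. They are independent of $Y^{t-1}$. With $\varphi$ the standard normal density, define
$$q(z)=P_j(z)\,1\{|z|\le1\}\frac{\varphi(1)}{\varphi(z)},\qquad q_t=q(Z_t)\,1\{|\hat a_t|\le\delta\}\,1\{t\ge T/2+1\}.$$
Then $|q_t|\le1$. Put $\hat q_t=\mathbb E[q_t\mid Y^t]$ and $\Gamma_t=\prod_{s\le t}(1+\epsilon\hat q_s)$. Since $\mathbb E[\hat q_t\mid Y^{t-1}]=0$, the process $\Gamma_t$ is a martingale with mean one. Consider
$$S_t=e^{-(t-1)/T},\qquad S_t'=S_t\,\Gamma_{t-1}(1+\epsilon q_t).$$
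We have $S_1'=1$ and $S_{t+1}'/S_t'\le e^{-1/T+4\epsilon}\le1$, so both are exit rules.

*Step 2: the data cannot distinguish them.* The rule $S'$ has $\pi_t=S_t\Gamma_tf_t$. By (B.1) and the martingale property, the likelihood ratio of $S'$ to $S$ for one unit is $\Gamma_\tau$.

Let $\gamma_k=\mathbb E[q(Z_t)H_k(Z_t)]/\sqrt{k!}$. These coefficients vanish for $k<j$ by orthogonality and for $k=j+1$ by parity. Also $\gamma_j^2\le1/j!$, because only the leading term of $H_j$ contributes, and $\sum_k\gamma_k^2\le1$. The identity $\mathbb E[H_k(Z_t)\mid\varepsilon_t]=(t+1)^{-k/2}H_k(\varepsilon_t)$ then gives
$$\mathbb E[\hat q_t^2\mid Y^{t-1}]\le\Big(\frac2T\Big)^j\Big(\frac1{j!}+\frac4{T^2}\Big)=T^{-j-1-\eta/2+o(1)} .$$
It follows that
$$\max_{t\le T}\mathbb E\Gamma_t^2\le\exp\big\{N^{-1}T^{-\eta/4+o(1)}\big\}=1+o(1/N). \tag{C.2}$$
Under $S$, the date $\tau$ is independent of $Y^T$. Hence the chi-square divergence between the two laws of the $N$ records tends to zero, and so does their total variation distance.

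*Step 3: the parameters are far apart.* By (C.2), $\max_t\|\Gamma_t-1\|_2=o(N^{-1/2})$. Lemma B.1 therefore shows that the two values of $\theta$ differ by
$$\frac\epsilon T\sum_{t\ge T/2+1}S_t\,\mathbb E[q_t\Lambda(\alpha)]+o(N^{-1/2}). \tag{C.3}$$

The expansion
$$\Lambda(a)=\frac12+\sum_{k\ge1}\frac{2a}{a^2+(2k-1)^2\pi^2}$$
gives $|\Lambda^{(j)}(0)|/j!\ge2\pi^{-j-1}$ for odd $j$. Cauchy's estimate gives $|\Lambda^{(j+1)}|\le(j+1)!$ on the real line. So on $[-2\delta,2\delta]$ the function $\Lambda^{(j)}/j!$ has constant sign and modulus at least $\pi^{-j-1}$.

By (B.2), for $t\ge T/2+1$,
$$\mathbb E[q_t\Lambda(\alpha)]=\frac{\varphi(1)\,t^{-j/2}}{2^jj!}\,\mathbb E\Big[1\{|\hat a_t|\le\delta\}\int_{-1}^1(1-z^2)^j\Lambda^{(j)}\big(\hat a_t+z/\sqrt t\big)\,dz\Big].$$
For large $T$ we have $t^{-1/2}\le\delta$. Moreover $\mathbb P(|\hat a_t|\le\delta)\ge c\delta$ and $\int_{-1}^1(1-z^2)^jdz\ge(3/4)^j$. The expectations in (C.3) thus share one sign, and each has modulus at least $T^{-j/2-o(1)}$.

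The two values of $\theta$ therefore differ by at least $N^{-1/2}T^{\eta/8-o(1)}$. An estimator that is $\sqrt N$-consistent under both rules would distinguish them with probability tending to one. This contradicts Step 2. $\square$
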